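# THE STORAGE NEEDED BY INCREMENTAL GRADIENT METHODS FOR REGULARIZED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast an incremental gradient method can converge when it has less than one vector of storage beyond its iterate. For well-conditioned regularized finite sums in a large number $n$ of variables, we show that $\Theta(\theta^{-1}\log(1/\epsilon))$ passes are necessary and sufficient to reach a small error $\epsilon$ with storage $(1+\theta)n$, where $0<\theta\le1$. The lower bound covers all methods that update their state linearly, with arbitrary matrix coefficients, randomization, and stepsizes chosen with full knowledge of the problem. The upper bound holds for every convex regularizer, separable or not. Thus, in this class, auxiliary storage of order $n$ is necessary for linear convergence at a dimension-free rate.

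*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K05.

*Key words and phrases.* incremental gradient method, storage, lower bound, regularization, linear convergence.

## 1. Introduction

This paper concerns the storage that is needed to solve
$$
\min_{x\in\mathbb R^n}F_\lambda(x):=f(x)+\lambda P(x),\qquad f(x):=\sum_{i=1}^m f_i(x), \tag{1}
$$
when the smooth components $f_i$ are accessed one at a time. Here $m\ge2$, $\lambda>0$, and $P$ is proper, convex and lower semicontinuous. Regularized regression and classification are standard examples.

For $P\equiv0$, the classical incremental gradient (IG) method is
$$
x^{k+1}=x^k-\alpha_k\nabla f_{i_k}(x^k). \tag{2}
$$
It stores only its iterate, and it converges sublinearly under the usual stepsize rules. The aggregated methods of Blatt, Hero and Gauchman [5] and of Tseng and Yun [25] allow constant stepsizes, but keep a table of $mn$ numbers. Yun [29] replaced the table by one running average,
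$$
g^k=\frac{k}{k+1}g^{k-1}+\frac{m}{k+1}\nabla f_{i_k}(x^k),
$$
which reduces the storage to $2n$. On strongly convex problems, $O(n)$ storage also permits linear convergence. One can use variance reduction [13], or simply accumulate the full gradient in a second vector.

When $n$ is very large, even the second vector is expensive. This has led to methods that drop it [16] or compress it by random projection [12]. It is therefore natural to ask whether the reduction from $O(mn)$ to $O(n)$ can be continued. Can a method keep a linear rate with $o(n)$ numbers besides its iterate? If not, what does compression cost?

Earlier lower bounds do not answer these questions. Oracle bounds for finite sums [2, 27] do not charge for storage. Lower bounds for (2) concern restricted stepsizes, such as constant or polynomially decaying ones [7, 9, 23]. Recent bounds for general stepsize schedules [17, 28] limit the acceleration of full gradient descent. The minimal lifting theorems of Ryu [22] and of Malitsky and Tam [18] are close in spirit to our question, but they count whole vectors in stationary schemes that use each resolvent once per iteration. The memory bounds in [19, 20] count bits and apply to arbitrary algorithms. They concern nonsmooth problems and superlinear memory.

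We answer both questions for the linear methods defined in Section 2. With storage $(1+\theta)n$ and bounded condition number, the optimal number of passes is
$$
\Theta\big(\theta^{-1}\log(1/\epsilon)\big), \tag{3}
$$
provided that $\epsilon\le\exp(-C\log^2(2/\theta))$ and the dimension is large enough (Corollary 4.5). Thus compressing the auxiliary vector by any factor multiplies the number of passes by that factor, up to a constant.

Our main result is the lower bound, Theorem 4.4. It holds already for two components and $P\equiv0$. In particular, it rules out a dimension-free linear rate for (2) under every stepsize rule, including negative, long and adaptive steps. To our knowledge, even this special case is new. The matching method is described in Section 2 and analyzed in Section 3.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The subvector of $x$ indexed by $S$ is $x_S$, and $\mathbf 1_{\{\cdot\}}$ is an indicator. The number of singular values of $M$ that are at least $\tau$ is $\nu(M,\tau)$. For $\alpha>0$, we write
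$$
\operatorname{prox}_\alpha(w):=\arg\min_x\Big\{\alpha\lambda P(x)+\tfrac12\|x-w\|^2\Big\}.
$$

## 2. Incremental gradient methods with limited storage

This section specifies the problems and the methods under study, and then gives a method with storage $(1+\theta)n$.

**Assumption 1.** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient on $\mathbb R^n$. The sum $f$ is $\mu$-strongly convex with $\mu>0$. We put $L=\sum_iL_i$ and $\kappa=L/\mu$.

The second assumption fixes the scale of the solution and of the component gradients there.

**Assumption 2.** The solution $x^*$ of (1) satisfies $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le L_i$ for all $i$.

Our model extends the linear descriptions of first-order methods in [3, 15].

**Definition 2.1.** A *linear method* with storage $N$ and $T$ steps starts from $z^0\in\mathbb R^N$, performs
$$
x^k=C_kz^k,\qquad z^{k+1}=A_kz^k+B_kO_k(x^k),\qquad k=0,\dots,T-1, \tag{4}
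$$
and returns $x^T=C_Tz^T$. Each $O_k$ is a component gradient $\nabla f_{i_k}$ or a map $\operatorname{prox}_{\alpha_k}$. Which steps are proximal is fixed in advance.

The method has $D$ *free parameters* if the list of all coefficients $z^0,A_k,B_k,C_k$ belongs to an affine space of dimension at most $D$ that is fixed in advance. A *run* is a choice of a point in this space, of the indices $i_k$, and of the numbers $\alpha_k$. These choices may depend on the problem in any way. In a randomized method, the affine space may be random, independently of the problem.

The matrices may be dense, time-varying and arbitrarily large. We charge neither for them nor for the workspace used within a step. Only the state carried between oracle calls is counted.

Some examples follow.

1. Method (2) with any stepsize rule has $N=n$ and $D=T$.
2. Yun's method [29], with scalar metrics and any stepsize rule, has $N=2n$ and $D=O(T)$.
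3. Momentum, gradient tables and variance reduction have the form (4). So do their versions in which the auxiliary vectors are replaced by random linear sketches.

Some restriction on the operations is needed when storage is counted in real numbers, since one real number can encode the digits of many.

For separable $P$, a natural way to save storage is block coordinate descent [21, 24], which accumulates one block of the gradient in each pass. For nonseparable $P$ this method can stall, and remedies such as [11, 14] keep another full vector.

We apply random block updates [8] to the variable $w$ whose proximal point is the iterate, as is done in [14] for separable smooth terms. A direct implementation stores both $w$ and $\operatorname{prox}_\alpha(w)$. The following form of the classical resolvent identity lets one vector serve both purposes.

**Lemma 2.2.** *Let $\tau\in(0,1]$ and $y=\tau w+(1-\tau)\operatorname{prox}_\alpha(w)$. Then*
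$$
w=\tau^{-1}y-(\tau^{-1}-1)\operatorname{prox}_{\tau\alpha}(y).
$$

*Proof.* Put $x=\operatorname{prox}_\alpha(w)$. Then $y-x=\tau(w-x)\in\tau\alpha\lambda\,\partial P(x)$, so $x=\operatorname{prox}_{\tau\alpha}(y)$. Solving for $w$ gives the formula. $\square$

Let $1/n\le\theta\le1$. Partition the coordinates into $b=\lceil n/\lfloor\theta n\rfloor\rceil\le3/\theta$ blocks of size at most $\lfloor\theta n\rfloor$, and set
$$
\alpha=\frac1L,\qquad \zeta=1-\frac1{2b\kappa},\qquad \tau_k=\frac{\zeta^{k/2}}{\kappa}.
$$

**Algorithm 1** (IG method with storage $(1+\theta)n$)

Set $z=0\in\mathbb R^n$. For $k=0,\dots,Q-1$, perform the following pass.

**Step 1:** Replace $z$ by $\tau_kz+(1-\tau_k)\operatorname{prox}_\alpha(z)$. Draw a block $S$ uniformly at random and set $g=z_S$.

**Step 2:** For $i=1,\dots,m$, replace $g$ by $g-\alpha(\nabla f_i(z))_S$.

**Step 3:** Replace $z$ by $\tau_k^{-1}z-(\tau_k^{-1}-1)\operatorname{prox}_{\tau_k\alpha}(z)$. Then overwrite $z_S$ with $g$.

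After the last pass, return $\operatorname{prox}_\alpha(z)$.

This is a randomized linear method with state $(z,g)$ and no free parameters. It visits the components in cyclic order.

## 3. Convergence analysis

We now use Lemma 2.2 to prove the upper bound in (3).

**Theorem 3.1.** *Under Assumptions 1 and 2, the point $x$ returned by Algorithm 1 after $Q$ passes satisfies*
$$
\mathbb E\|x-x^*\|^2\le4\exp\Big(-\frac{\theta Q}{6\kappa}\Big).
$$

*Proof.* The map $G(y)=y-\alpha\nabla f(y)$ is Lipschitz with constant $1-1/\kappa$. Put $w^*=G(x^*)$. Optimality gives $x^*=\operatorname{prox}_\alpha(w^*)$. Assumption 2 gives $\|w^*-x^*\|\le1$ and $\|w^*\|\le2$.

Let $w^k$ and $y^k$ be the values of $z$ before and after Step 1 of pass $k$. The map applied in that step is nonexpansive and sends $w^*$ to $x^*+\tau_k(w^*-x^*)$. Hence $\|y^k-x^*\|\le\|w^k-w^*\|+\tau_k$. By convexity of the square,
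$$
\|G(y^k)-w^*\|^2\le(1-1/\kappa)\|w^k-w^*\|^2+\kappa\tau_k^2.
$$

By Lemma 2.2, $w^{k+1}$ agrees with $G(y^k)$ on $S$ and with $w^k$ elsewhere. Thus $e_k=\mathbb E\|w^k-w^*\|^2$ satisfies
$$
e_{k+1}\le\Big(1-\frac1{b\kappa}\Big)e_k+\frac{\zeta^k}{b\kappa}.
$$
Since $e_0\le4$, induction gives $e_k\le4\zeta^k$. The result follows from $b\le3/\theta$ and the nonexpansiveness of $\operatorname{prox}_\alpha$. $\square$

## 4. Lower bound analysis

In this section we show that the factor $\theta$ in Theorem 3.1 cannot be improved.

The hard problem hides its solution in a sequence of nested balls. Inside each ball, two components each reveal one summand of the move to the next center. A query that is deep in the sequence must be close to the solution, so it takes up almost $n$ dimensions of the state. A method without room for the first summand must add it to the query point, which then leaves the ball. We prove that this displacement cannot be undone quickly.

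Hiding random vectors in the objective is a standard device; see [27]. The halving argument in Lemma 4.3 is reminiscent of the recursions in reversible computation [4].

We first construct the problem. Two components are called *active*, and we number them $1$ and $2$. There are two variants, indexed by $\bar m\in\{2,m\}$. The remaining components equal $0$ if $\bar m=2$, and equal $\|x\|^2/2$ if $\bar m=m$. In both variants $P\equiv0$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Put
$$
\beta=\frac{1}{4(12\sup|\chi'|+32\sup|\chi''|)},\qquad q=\frac{\beta}{16\bar m},\qquad \delta_j=\beta q^j.
$$
Since $\sup|\chi'|\ge1/3$, we have $\beta\le1/16$ and $q\le1/512$. Given vectors $u_{ij}\in\mathbb R^n$ for $i=1,2$ and $j=1,\dots,\Lambda$, define
$$
p_0=0,\qquad p_j=p_{j-1}+\frac{\delta_j}{\bar m}(u_{1j}+u_{2j}),
$$
$$
f_i(x)=\frac12\|x\|^2-\sum_{j=1}^\Lambda\delta_j\,\chi\Big(\frac{\|x-p_{j-1}\|^2}{q^{2j}}\Big)\langle u_{ij},x-p_{j-1}\rangle,\qquad i=1,2. \tag{5}
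$$
The *depth* of $x$ is the largest $j\in\{1,\dots,\Lambda\}$ with $\|x-p_{j-1}\|<2q^j$. It is $0$ if there is no such $j$.

**Lemma 4.1.** *Suppose that $\|u_{ij}\|\le2$ for all $i,j$.*

(a) *The active components satisfy $\frac12I\preceq\nabla^2f_i\preceq\frac32I$. Assumptions 1 and 2 hold with $\kappa\le3$ and $x^*=p_\Lambda$.*

(b) *If $x$ has depth less than $\Lambda$, then $\|x-x^*\|\ge q^\Lambda$.*

(c) *The gradient of an active component $f_{i'}$ at a point $x$ of depth $\ell$ is*
$$
\nabla f_{i'}(x)=(1-\omega)x+\sum_{i,j}c^{ij}\delta_ju_{ij},\qquad
c^{ij}=\begin{cases}\omega/\bar m-\mathbf 1_{\{i=i'\}},&j<\ell,\\ -\pi\mathbf 1_{\{i=i'\}},&j=\ell,\\ 0,&j>\ell,\end{cases} \tag{6}
$$
*for some $\pi\in[0,1]$ and $\omega\in[-1,1]$. In particular,*
$$
|c^{ij}|\le2|c^{1j}-c^{2j}|\le2\ \text{ for all }i,j,\qquad |c^{1j}-c^{2j}|=1\ \text{ for }j<\ell. \tag{7}
$$

*Proof.* We have $\|p_j-p_{j-1}\|\le q^j/8$. Hence the closed ball of radius $2q^{j+1}$ about $p_j$ lies inside the open ball of radius $q^j$ about $p_{j-1}$.

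Write $y=(x-p_{j-1})/q^j$ and $u=u_{ij}$, and evaluate $\chi$ and its derivatives at $\|y\|^2$. The $j$th summand in (5) has gradient
$$
\delta_j\chi u+2\beta\chi'\langle u,y\rangle(x-p_{j-1}) \tag{8}
$$
and Hessian
$$
\beta\big[2\chi'(uy^{\mathsf T}+yu^{\mathsf T}+\langle u,y\rangle I)+4\chi''\langle u,y\rangle yy^{\mathsf T}\big].
$$

(a) This Hessian has norm at most $1/2$, and it vanishes unless $1<\|y\|<2$. These shells are disjoint for different $j$, which proves the Hessian bounds. We may take $\mu=\bar m/2$, with $L_i=3/2$ for the nonzero components and $L_i=0$ for the others.

At $p_\Lambda$, an active component has gradient $p_\Lambda-\sum_j\delta_ju_{ij}$, so $\nabla f(p_\Lambda)=0$. Both $p_\Lambda$ and $\sum_j\delta_ju_{ij}$ have norm at most $1/8$. This gives Assumption 2.

(b) Here $\|x-p_{\Lambda-1}\|\ge2q^\Lambda$, while $\|x^*-p_{\Lambda-1}\|\le q^\Lambda/8$.

(c) By the nesting, (8) equals $\delta_ju_{i'j}$ for $j<\ell$ and vanishes for $j>\ell$. For $j=\ell$, take $\pi=\chi$ and $\omega=2\beta\chi'\langle u_{i'\ell},y\rangle$, and expand $p_{\ell-1}$. If $\ell=0$, take $\pi=\omega=0$. $\square$

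The next lemma says that a matrix which maps a Gaussian vector close to a prescribed point has few large singular values. It is uniform over polynomial families and needs no bound on their coefficients.

We use two published facts.

- Any $s\ge1$ real polynomials of degree at most $\Delta\ge1$ in $D'\ge1$ variables realize at most $(22\Delta s)^{D'}$ sign patterns in $\{-1,0,1\}^s$. This is a consequence of Warren's theorem [26]; see [1].
- A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Each one-sided deviation of size $t$ from its mean has probability at most $e^{-t^2/2}$ [6].

**Lemma 4.2.** *Consider $\mathcal N$ pairs $(M(\sigma),w(\sigma))\in\mathbb R^{n\times d}\times\mathbb R^n$ whose entries are polynomials of degree at most $\Delta\ge1$ in $\sigma\in\mathbb R^{D'}$. Let $\xi\in\mathbb R^d$ be standard Gaussian. With probability at least $1-1/(2n)$,*
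$$
\sqrt{\nu(M(\sigma),\tau)}\le\frac{\|M(\sigma)\xi+w(\sigma)\|}{\tau}+R \tag{9}
$$
*for all pairs, all $\sigma$ and all $\tau>0$. Here*
$$
R^2=C_1\big((D'+1)\log(2\Delta d)+\log(2n\mathcal N)\big)
$$
*and $C_1$ is an absolute constant.*

*Proof.* Append an independent standard Gaussian coordinate $\xi_0$ to $\xi$, and consider the matrices $\sigma'[M,\ \sigma''w]$ with two new parameters. For $\sigma'=1/\tau$ and $\sigma''=1/\xi_0$, such a matrix maps $(\xi,\xi_0)$ to $(M\xi+w)/\tau$. It has at least $\nu(M,\tau)$ singular values that are at least $1$. After adjusting $C_1$, it therefore suffices to treat $w=0$, $\tau=1$ and $D'\ge1$.

Put $\Pi=I-(I+M^{\mathsf T}M)^{-1}$. Its eigenvalues are $s^2/(1+s^2)$, where $s^2$ ranges over the eigenvalues of $M^{\mathsf T}M$. Hence
$$
0\preceq\Pi\preceq I,\qquad \|\Pi\xi\|\le\tfrac12\|M\xi\|,\qquad \sqrt{\nu(M,1)}\le2\|\Pi\|_F. \tag{10}
$$

Compare every entry of $\Pi$ with every multiple of $d^{-2}$ in $[-1,1]$. After multiplication by $\det(I+M^{\mathsf T}M)>0$, these comparisons are the signs of at most $3d^4$ polynomials in $\sigma$ of degree at most $2\Delta d$. Two matrices $\Pi$ with the same signs differ by at most $1/d$ in Frobenius norm. Thus there is a deterministic set of at most $\mathcal N'=\mathcal N(132\Delta d^5)^{D'}$ matrices $\Pi_0$, with $0\preceq\Pi_0\preceq I$, that approximates every $\Pi$ to within $1/d$.

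The function $\|\Pi_0\xi\|$ is $1$-Lipschitz and has second moment $\|\Pi_0\|_F^2$. Its mean is therefore at least $\|\Pi_0\|_F-1$. Put $t^2=2\log(2n(\mathcal N'+1))$. With probability at least $1-1/(2n)$,
$$
\|\xi\|\le\sqrt d+t\qquad\text{and}\qquad \|\Pi_0\xi\|\ge\|\Pi_0\|_F-1-t\ \text{ for all }\Pi_0.
$$
On this event, every $\Pi$ satisfies $\|\Pi\|_F\le\|\Pi\xi\|+3+2t$. Now (10) gives $\sqrt{\nu(M,1)}\le\|M\xi\|+6+4t$, as required. $\square$

The last lemma is deterministic. In its application, $X_t^{ij}$ measures how one linear functional of the state depends on $u_{ij}$, and $\gamma_t$ is the weight that this functional gives to the gradient at time $t$. The lemma shows that this weight is negligible if one deep query is soon followed by another.

**Lemma 4.3.** *Let $r\ge1$ be an integer and let $\eta>0$. For $t$ in a finite interval of integers, let $\ell_t\in\{0,\dots,\Lambda\}$ and vectors $X_t^{ij}$ be given. Suppose that consecutive times satisfy*
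$$
X_{t+1}^{ij}=X_t^{ij}+c_t^{ij}\gamma_t, \tag{11}
$$
*where $\gamma_t$ is a vector and the numbers $c_t^{ij}$ are as in Lemma 4.1(c) with $\ell=\ell_t$. Suppose also that, whenever $\ell_t>r$, a vector $y_t$ is given with*
$$
\|X_t^{ij}-y_t\|\le\eta\|y_t\|\qquad(i=1,2,\ \ 1\le j\le\ell_t-r). \tag{12}
$$
*Let $h\ge0$ be an integer with $36^h\eta\le1/2$. If two times $a,b$ satisfy $0<b-a\le2^h$ and $\ell_a,\ell_b>(h+1)r$, then*
$$
\max\{\|\gamma_a\|,\|y_b-y_a\|\}\le18^{h+1}\eta\,(b-a)\max\{\|y_a\|,\|y_b\|\}. \tag{13}
$$

*Proof.* We use induction on $h$. Put $j=hr+1$, and mark the times $t\in[a,b]$ with $\ell_t\ge j$. Both endpoints are marked, and (12) holds there for this $j$. By (6), the vectors $X^{1j}$ and $X^{2j}$ change only in steps taken at marked times.

The marked times divide $[a,b]$ into gaps. Choose a longest gap, call it exceptional, and let $t^*$ be its left endpoint. If $h=0$, there is no other gap. If $h\ge1$, every other gap has length at most $2^{h-1}$, and its endpoints have depth greater than $hr$. The induction hypothesis therefore applies to every nonexceptional gap.

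Let $Y=\max\{\|y_a\|,\|y_b\|\}$, and let $Y'$ be the maximum of $\|y_t\|$ over the marked times. Every marked time is joined to $a$ or to $b$ by nonexceptional gaps. Hence
$$
Y'\le Y+18^h\eta(b-a)Y'\le Y+\tfrac12Y',
$$
so $Y'\le2Y$. The induction hypothesis then gives
$$
\sum_{\substack{t<b\text{ marked}\\ t\ne t^*}}\|\gamma_t\|\le S:=2\cdot18^h\eta(b-a)Y. \tag{14}
$$

It remains to control the step at $t^*$. By (12), the difference $X^{1j}-X^{2j}$ has norm at most $2\eta Y$ at both endpoints. Summing (11) and using (7) and (14), we obtain
$$
|c_{t^*}^{1j}-c_{t^*}^{2j}|\,\|\gamma_{t^*}\|\le4\eta Y+S. \tag{15}
$$
Another use of (7) gives
$$
\|y_b-y_a\|\le2\eta Y+\|X_b^{1j}-X_a^{1j}\|\le2\eta Y+2S+2(4\eta Y+S)=10\eta Y+4S.
$$
This is at most the right side of (13).

Finally, if $a\ne t^*$, then $\|\gamma_a\|\le S$ by (14). If $a=t^*$, then the coefficient in (15) equals $1$ because $j<\ell_a$. In both cases $\|\gamma_a\|\le4\eta Y+S$, which completes the induction. $\square$

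We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $m\ge2$, $\bar m\in\{2,m\}$ and $\theta\in(0,1]$. Let the integers $n,K,T\ge1$ and $D\ge0$ satisfy*
$$
\theta n\ge C(D+K)\log(2nT). \tag{16}
$$
*For any choice of the two active indices, there is a random problem with $P\equiv0$ and $\kappa\le3$, satisfying Assumptions 1 and 2, for which the following holds.*

*Fix any linear method with storage at most $(1+\theta)n$, with $T$ steps and with $D$ free parameters. With probability at least $1-1/n$, every run that evaluates the active components at most $K$ times in total satisfies*
$$
\|x^T-x^*\|\ge\bar m^{-C(\theta K+\log^2(2/\theta))}. \tag{17}
$$
*If $\bar m=m$, all components of the problem satisfy $\frac12I\preceq\nabla^2f_i\preceq\frac32I$.*

*Proof.* Set
$$
h=\lceil\log_2(1/\theta)\rceil,\qquad r=h+3,\qquad \eta=36^{-(h+2)},\qquad \Lambda=(h+2)^2+\lceil8\theta K\rceil.
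$$
For large $C$, condition (16) implies that $n$ is large and that $\Lambda\le n$. Take $u_{ij}=\xi_{ij}/\sqrt n$ in (5), where $\xi=(\xi_{ij})\in\mathbb R^{2n\Lambda}$ is standard Gaussian. The probability that some $\|u_{ij}\|$ exceeds $2$ is at most $2\Lambda e^{-n/2}\le1/(2n)$. In that event we use $u_{ij}=0$ for all $i,j$ instead, and we exclude the event from now on.

We will show that the output has depth less than $\Lambda$. Then Lemma 4.1(b) gives (17), since $q=\beta/(16\bar m)$. For a randomized method, we condition on its affine space.

*Step 1: Expansion of the state.* A proximal step or an evaluation of an inactive component applies $A_k$ or $A_k+B_kC_k$ to the state. Absorb each such map into the preceding active step, or into the initial state. We obtain a run of the form (4) with $K'\le\min\{K,T\}$ steps, all active. We index them by $t$, and write $x^{K'}$ for the output.

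Let $\ell_t$ be the depth of $x^t$. For $t<K'$, let $\pi_t,\omega_t,c_t^{ij}$ be given by (6), and put
$$
\tilde A_t=A_t+(1-\omega_t)B_tC_t.
$$
Starting from $Z_0^{ij}=0\in\mathbb R^{N\times n}$ and $\bar z^0=z^0$, define
$$
Z_{t+1}^{ij}=\tilde A_tZ_t^{ij}+c_t^{ij}B_t,\qquad \bar z^{t+1}=\tilde A_t\bar z^t. \tag{18}
$$
Then $z^t=\bar z^t+\sum_{i,j}\delta_jZ_t^{ij}u_{ij}$. If $\ell_t\ge1$, it follows that
$$
\sqrt n\,(x^t-p_{\ell_t-1})=M_t\xi+\sqrt n\,C_t\bar z^t, \tag{19}
$$
where $M_t\in\mathbb R^{n\times2n\Lambda}$ consists of the blocks
$$
\delta_j\big(C_tZ_t^{ij}-\bar m^{-1}\mathbf 1_{\{j<\ell_t\}}I\big).
$$

*Step 2: Deep queries constrain the expansion.* Fix the positions and indices of the active steps, all the depths, and a time $t$. There are at most
$$
(T+1)^K\,2^K(\Lambda+1)^{K+1}(K+1)
$$
such choices. For each choice, $M_t$ and $C_t\bar z^t$ are polynomials of degree $O(T^2)$ in at most $D+2K$ variables, namely the free parameters and the numbers $\pi_t,\omega_t$. These polynomial maps do not depend on $\xi$. Only the point at which they are evaluated does.

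Lemma 4.2 therefore applies to all runs at once. For large $C$, condition (16) gives $R\le\sqrt{\theta n}/4$. We assume from now on that (9) holds. The total excluded probability is at most $1/n$.

Fix a run, a time $t$ with $\ell_t\ge1$, and $\rho\in\{\theta,1/4\}$. The vector (19) has norm less than $2q^{\ell_t}\sqrt n$. Taking $\tau=4q^{\ell_t}/\sqrt\rho$ in (9), we get $\nu(M_t,\tau)\le\rho n$. Thus there is a subspace $V_t(\rho)$ of row vectors in $\mathbb R^n$, of codimension at most $\rho n$, on which $\|yM_t\|\le\tau\|y\|$. Reading this inequality in one block gives
$$
\|\bar m\,yC_tZ_t^{ij}-y\|\le\frac{q^{\ell_t-j-1}}{4\sqrt\rho}\|y\|\qquad(y\in V_t(\rho),\ \ j<\ell_t). \tag{20}
$$

For $\rho=1/4$, the factor on the right is at most $1/2$. For $\rho=\theta$ and $j\le\ell_t-r$, it is at most $q^{h+2}2^{h/2}\le\eta$.

If $\ell_t>r$, then (20) with $j=1$ shows that $y\mapsto yC_t$ is injective on $V_t(\theta)$. Its image $U_t$ is a subspace of row vectors in $\mathbb R^N$, and
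$$
\operatorname{codim}U_t\le N-(1-\theta)n\le2\theta n. \tag{21}
$$
This is the only place where the storage bound is used.

*Step 3: Each further level takes many steps.* Let $t(\ell)$ be the first time at which the depth is at least $\ell$. We claim that, whenever $\ell\ge(h+2)^2$ and $t(\ell+1)$ exists,
$$
t(\ell+1)-t(\ell)>\frac1{8\theta}. \tag{22}
$$

Put $a=t(\ell)$ and $b=t(\ell+1)$. By (6) and (18), $Z_a^{1\ell}=0$. By (20) with $\rho=1/4$, $Z_b^{1\ell}\ne0$. Hence $a<b$. Suppose that (22) fails. Then $\theta\le1/8$ and $b-a\le2^h$.

For a row vector $v\in\mathbb R^n$, define
$$
\psi_b=vC_b,\qquad \psi_t=\psi_{t+1}\tilde A_t\quad(a\le t<b).
$$
These vectors depend linearly on $v$. We require that $v\in V_b(\theta)\cap V_b(1/4)$, and that $\psi_t\in U_t$ for each $t\in[a,b)$ with $\ell_t>r$. By (21), the number of linear conditions on $v$ is at most
$$
\theta n+\frac n4+2\theta n(b-a)\le\frac{5n}8.
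$$
So some $v\ne0$ satisfies all of them.

Set $X_t^{ij}=\bar m\,\psi_tZ_t^{ij}$ and $\gamma_t=\bar m\,\psi_{t+1}B_t$. Then (18) gives (11). When $\ell_t>r$, we can write $\psi_t=y_tC_t$ with $y_t\in V_t(\theta)$, where $y_b=v$. Then (20) gives (12). Moreover, $Z_a^{1\ell}=0$ and $v\in V_b(1/4)$ imply
$$
X_a^{1\ell}=0,\qquad \|X_b^{1\ell}\|\ge\tfrac12\|v\|. \tag{23}
$$

Consider the times in $[a,b]$ with depth at least $\ell$. Since $\ell\ge(h+2)^2>(h+1)r$, Lemma 4.3 applies to every two consecutive such times. Let $Y$ be the largest value of $\|y_t\|$ at these times. Because $18^{h+1}\eta(b-a)\le1/72$, summing (13) gives
$$
Y\le\|v\|+\frac Y{72},\qquad \sum_{a\le t<b,\ \ell_t\ge\ell}\|\gamma_t\|\le\frac Y{72}.
$$
In particular, $Y\le2\|v\|$. Only the steps in this sum change $X^{1\ell}$, each by at most $2\|\gamma_t\|$. Hence $\|X_b^{1\ell}-X_a^{1\ell}\|\le\|v\|/18$. This contradicts (23) and proves (22).

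If the output had depth $\Lambda$, then summing (22) would give
$$
K\ge t(\Lambda)-t\big((h+2)^2\big)>\frac{\lceil8\theta K\rceil}{8\theta}\ge K.
$$
Therefore its depth is less than $\Lambda$. $\square$

To compare the two theorems, we say that a method *makes $Q$ passes* if it evaluates at most $Qm$ component gradients and one of the following holds:

- each index is used at most $Q$ times, in an order that may depend on the problem;
- the index sequence is drawn independently of the problem.

This includes cyclic order, arbitrary reshuffling and uniform sampling.

**Corollary 4.5.** *There are absolute constants $c,C'>0$ such that the following statements hold for all $m\ge2$, $\theta\in(0,1]$ and $\epsilon\in(0,1)$. All problems are understood to satisfy Assumptions 1 and 2.*

(a) *If $n\ge1/\theta$, then Algorithm 1 uses storage at most $(1+\theta)n$ and reaches $\|x-x^*\|\le\epsilon$ with probability at least $3/4$ in $\lceil12\kappa\theta^{-1}\log(4/\epsilon)\rceil$ passes.*

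(b) *Suppose that*
$$
\log(1/\epsilon)\ge C'\log^2(2/\theta),\qquad 1\le Q\le c\,\theta^{-1}\log(1/\epsilon). \tag{24}
$$
*Consider a randomized linear method with storage at most $(1+\theta)n$ that makes $Q$ passes, and assume (16) with $K=8Q$. On some problem with $\kappa\le3$ and $P\equiv0$, its error exceeds $\epsilon$ with probability greater than $1/2$.*

(c) *If $\log(1/\epsilon)$ is replaced by $\log(1/\epsilon)/\log m$ throughout (24), then the problem in* (b) *can be chosen with $\frac12I\preceq\nabla^2f_i\preceq\frac32I$ for every $i$.*

*Proof.* Part (a) follows from Theorem 3.1 and Markov's inequality.

For (b) and (c), draw the active pair uniformly at random. Use Theorem 4.4 with $\bar m=2$ and $\bar m=m$, respectively. The expected number of active evaluations is at most $2Q$, so this number is at most $8Q$ with probability at least $3/4$. Hence (17) holds with probability at least $3/4-1/n>1/2$. For small $c$ and large $C'$, its right side exceeds $\epsilon$. Averaging over the random problem gives a fixed problem with the stated property. $\square$

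Parts (a) and (b) prove (3). They also show that a method with error $O(\varrho^Q)$ after $Q$ passes, uniformly in the dimension, needs auxiliary storage $\Omega(n\min\{1,\log(1/\varrho)\})$ as $n\to\infty$. Here we assume, as in all the examples above, that $D$ and $T$ do not grow with $n$ when $Q$ is fixed.

For the classical method (2), take $m=2$, $K=D=T$ and $\theta=1/T$ in Theorem 4.4. We obtain a problem in dimension $O(T^2\log(2T))$ on which every choice of real stepsizes and indices leaves an error of at least $\exp(-O(\log^2(2T)))$ after $T$ steps.

## 5. Conclusions and extensions

We have determined the tradeoff between storage and passes for linear incremental gradient methods on well-conditioned regularized problems in high dimension. The $O(n)$ auxiliary storage used in [29] is of the smallest order that is compatible with a dimension-free linear rate. Below that order, the number of passes is inversely proportional to the auxiliary storage.

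Several questions remain open. Our bounds match for bounded $\kappa$. What is the joint dependence on $\theta$ and $\kappa$, and can a method with $\theta<1$ be accelerated? With no auxiliary storage, can the lower bound $\exp(-O(\log^2T))$ be raised to a power of $1/T$? When all components have the same smoothness, a factor $\log m$ can be gained with a few full vectors [10]. Is this gain, which Corollary 4.5(c) allows, also attainable for small $\theta$?

Finally, our model uses exact arithmetic, and Step 3 of Algorithm 1 can amplify rounding errors by a factor of order $1/\tau_k$. The lower bound does not cover quantization or coordinatewise nonlinear updates. It would be useful to have a version of (3) that accounts for finite precision.
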